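# Exact Limits on Inferring Memory Trees from Mean Recall Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random tree model of narrative memory accounts for mean recall length and the distribution of compression ratios with branching ratio $K=4$ and recall depth $D=4$. We determine how far these two statistics can identify the tree. We take the analytically solved version of the model and compare it with all rules that split nodes independently and in the same way at every level. The statistics are reproduced exactly, at every narrative length, by trees of depth 2, 3, 4, 5 and 6, with smallest possible branching ratios 64, 8, 4, 3 and 3. No deeper tree and no binary tree reproduces them. As $K\to\infty$, the largest factor by which the number of splitting steps can grow without changing either statistic is $(2+o(1))\log K/\log\log K$, uniformly in $D$.

---

When people retell a long story, one sentence of the retelling often stands for many clauses of the original [1]. Zhong et al. [2] explained this with a tree in which each segment is cut uniformly at random into at most $K$ pieces, and recall reports the nodes at level $D$. They computed the mean recall length and the distribution of compression ratios, and found that both agree with experiment when $K$ and $D$ equal the working memory capacity, four. Later work estimated $K$ from trees produced by language models, where the levels are observed [3], and derived the entropy of the ensemble [4]. In a recall experiment the levels are hidden. It is therefore natural to ask whether better measurements of the same two statistics could establish that $K=D=4$ without assuming uniform cuts.

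Here we show that they cannot, and we find exactly which parameters remain possible. The closest earlier question that we know of is whether the law of an entire cascade measure determines its branching number [5]. Our data are only mean counts, so the question becomes whether a given measure is the mean of a random partition. Such measures have been studied as structural distributions [6], as perfectly packable distributions [7], and through complete mixability [8]. The theorem of Wang and Wang on monotone densities [8] handles trees shallower than the original. For deeper trees the relevant densities are not monotone, and both new constructions and new obstructions are needed.

A *splitting rule* assigns to each $n\ge1$ a probability distribution on ordered tuples of positive integers with sum $n$. It has *branching ratio* $K'$ if the tuples have at most $K'$ entries. The root, at level 1, contains $N$ clauses, and every node splits independently by the same rule. No relation between the distributions for different $n$ is assumed.

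The *uniform $(K,D)$ tree* uses the stars-and-bars rule of [2], with empty children discarded, and is recalled at level $D$. Throughout, $K,D\ge2$, and a node that fails to split may split at the next level. This is the version solved analytically and compared with data in [2], called the resplitting variant in [4].

Let $R(n|N)$ be the expected number of recalled nodes of size $n$. The mean recall length and the pooled distribution of compression ratios are

$$C(N)=\sum_n R(n|N),\qquad P(n|N)=R(n|N)/C(N).$$

A rule recalled at level $D'\ge2$ is a *twin* of the uniform $(K,D)$ tree if it gives the same $C(N)$ and $P(n|N)$ for all $n,N$. A twin then also has the same large-$N$ scaling function. Write

$$t=\frac{D-1}{D'-1},\qquad B=K^t,\qquad \mu_s=\frac{K!}{(s+1)\cdots(s+K-1)}.$$

**Theorem 1.** *For $2\le D'\le D$, a twin with depth $D'$ and branching ratio $K'$ exists if and only if $K'\ge K^t$.*

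**Theorem 2.** *The uniform $(4,4)$ tree has a twin of depth $D'\ge 2$ if and only if $D'\le6$. The smallest branching ratios are:*

| Depth $D'$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Smallest $K'$ | 64 | 8 | 4 | 3 | 3 |

The twin of depth 2 can simply perform three uniform splits at once. The twins of depth 3, 5 and 6 instead perform a fractional number of uniform splits at each step, in the following sense. Any twin must split a node of size $n$ into children $n_i$ satisfying

$$\mathbb E\sum_i\binom{n_i}{m}=\mu_m^t\binom nm,\qquad m\ge1. \tag{1}$$

Such a rule exists exactly when the density $\nu_t$ defined by

$$\int_0^1x^s\nu_t(x)\,dx=\mu_s^t,\qquad s\ge0, \tag{2}$$

gives the expected number of parts of each size in some random partition of 1 (SI Sec. A). We construct these partitions in SI Secs. B and C.

The impossibility statements in Theorem 2 follow from Eq. (1). For $K=4$, a node of three clauses must split into three single clauses with probability

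$$\varphi(t)=\mathbb E\Big[1-\sum_i\binom{n_i}2+2\sum_i\binom{n_i}3\Big]=1-3(2/5)^t+2(1/5)^t.$$

We have $\varphi(0)=0$ and $\varphi(\infty)=1$. Also $\varphi(1/2)<0$, an inequality that reduces to $80<81$ after squaring twice. Since $\varphi'$ has at most one zero, $\varphi<0$ on $(0,1/2]$. Hence $t>1/2$, which means $D'\le6$. A binary tree of depth at most 6 recalls at most 32 clauses, whereas $C(N)\to64$. There is therefore no binary twin.

For larger $K$ the ambiguity in depth grows without bound. The requirement that a large node have at least two children gives $1/t\le\log_2K$. The true limit is smaller.

**Theorem 3.** *Let $D_{\max}$ be the largest depth of a twin of the uniform $(K,D)$ tree, with no restriction on its branching ratio. As $K\to\infty$, uniformly in $D\ge2$,*

$$\frac{D_{\max}-1}{D-1}=(2+o(1))\frac{\log K}{\log\log K}.$$

*This asymptotic value is attained by twins with branching ratio $O(\log K/\log\log K)$.*

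The constant 2 arises because the number of children is an integer. When $t$ is small, most children have nearly equal sizes, but a fraction of order $t/w$ falls short by a relative amount $w$. Up to logarithms, a typical split can absorb a total shortfall of only $Bt$. A fraction $1/B$ of the children must therefore come from splits with an extra child, and such splits have frequency about $Bt$. This requires $B^2t\gtrsim1$. SI Sec. D proves this lower bound, and SI Sec. E gives the matching construction.

**In summary**, exact knowledge of the two statistics computed in [2] would bound the depth by six and force a branching ratio of at least three. It would not single out the value four for either parameter. The impossibility results concern exact agreement. The violation at depth seven is only $\varphi(1/2)\approx-0.003$, so finite data may constrain the tree even less.

Statistics of individual recalls do separate our nontrivial twins from the uniform $(4,4)$ tree. As $N\to\infty$, the recall length of the uniform tree concentrates at 64. For our ternary twins it converges to generation $D'-1$ of a Galton–Watson process with two or three offspring. Its variance is

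$$\frac{(B-2)(3-B)}{B(B-1)}\cdot64\cdot63,$$

giving standard deviations of about 10.5 at depth five and 16.8 at depth six.

For the $(8,3)$ twin, group the 64 recall clauses into consecutive blocks of eight, and sum the squared fractions of the narrative that the blocks cover. By Eq. (1) the limiting mean is $(2/5)^{3/2}\approx0.253$. In the uniform tree each fraction is a product of independent Beta$(1,3)$ and Beta$(2,2)$ variables, and the mean is $0.24$. Measurements of this kind could test the working memory interpretation in a way that the pooled statistics cannot.

---

# Supplementary Information

## A. Twins and random partitions

A *partition* is a finite list of positive numbers $x_i$ with sum 1. The *intensity* of a random partition is $\mathbb E\sum_i\delta_{x_i}$.

Let $\Gamma_j$ be independent gamma variables of shape $t$ and scale 1, and put

$$Y=\sum_{j=1}^{K-1}\Gamma_j/j,\qquad X=e^{-Y}. \tag{S.1}$$

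The solution $\nu_t$ of Eq. (2) is $B$ times the density of $X$. In particular, $\int\nu_t=B$ and $\int x\nu_t=1$.

**Lemma 1.** *Every twin satisfies Eq. (1). A twin of depth $D'$ and branching ratio $K'\le\infty$ exists if and only if $\nu_t$ is the intensity of a random partition with at most $K'$ parts.*

**Proof:** Let $M(n,j)$ be the expected number of children of size $j$ of a node of size $n$. Recall at level $D$ gives $R(j|N)=M^{D-1}(N,j)$. Restrict all sizes to $\{1,\dots,N\}$. The vectors $e_m(n)=\binom nm$, $1\le m\le N$, form a basis.

A random partition with intensity $\nu$ defines a rule by Kingman's paintbox construction: draw the child sizes multinomially with probabilities $x_i$, and discard zeros. Counting $m$-subsets of clauses gives $Me_m=(\int x^m\,d\nu)\,e_m$.

The uniform rule arises in this way from the flat Dirichlet distribution [4]. Its matrix $M$ thus has the distinct eigenvalues $\mu_m$, in agreement with the diagonalization in [2]. A partition with intensity $\nu_t$ gives a matrix $M'$ with $M'e_m=\mu_m^te_m$. Then $M'^{\,D'-1}=M^{D-1}$, so it gives a twin.

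Conversely, the matrix $M'$ of any twin commutes with $M'^{\,D'-1}=M^{D-1}$, which has simple spectrum. Hence $M'e_m=\lambda_me_m$ for some $\lambda_m$. Evaluating at $n=m$ gives $\lambda_m=M'(m,m)\ge0$, so $\lambda_m=\mu_m^t$. This is Eq. (1).

Now rank the child sizes and divide them by $n$. Along a subsequence $n\to\infty$, they converge in law in the compact space of nonincreasing nonnegative sequences with sum at most 1. For $m\ge2$, the function $\sum_ix_i^m$ is bounded and continuous on this space, because $x_i\le1/i$. Eq. (1) therefore gives $\mathbb E\sum_ix_i^m=\mu_m^t$ for the limit.

These moments determine $x^2$ times the intensity, so the intensity on $(0,1]$ is $\nu_t$. Since $\int x\nu_t=1$, the parts sum to 1 almost surely. Their number has finite mean $B$ and is at most $K'$. ∎

## B. Shallower twins

We use the following theorem [8]. Let a probability law have a monotone density on its support $[\alpha,\beta]$ and mean $\bar x$. It is the common marginal of $k$ random variables with constant sum if and only if

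$$\alpha+(\beta-\alpha)/k\le\bar x\le\beta-(\beta-\alpha)/k.$$

**Lemma 2.** *Let $k\ge2$. Suppose a probability law on $[0,z]$ has mean $z/k$ and consists of a nonincreasing density and possibly an atom at 0. Then it is the common marginal of $k$ variables with sum $z$.*

**Proof:** Spread the atom uniformly over $[0,\epsilon]$, with $\epsilon<z$. The new law has a nonincreasing density with support $[0,\beta]$, where $\beta\le z$. Its mean lies between $z/k\ge\beta/k$ and $\beta/2$, so the theorem applies. Let $\epsilon\to0$ and take a weak subsequential limit of the joint laws. ∎

The admissible joint laws form a compact set, with closed graph as a function of the marginal. They can therefore be chosen measurably when the marginal depends on parameters.

**Proof of Theorem 1:** The mean number of parts is $B$, so $K'\ge B$ is necessary. By Eq. (2),

$$\int_0^\infty e^{-\omega y}\nu_t(e^{-y})\,dy=(K!)^t\prod_{j=0}^{K-2}(\omega+j)^{-t}. \tag{S.2}$$

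Thus $\nu_t(e^{-y})$ is the convolution of $y^{t-1}$ with a positive measure on $[0,\infty)$. For $t\ge1$ it is nondecreasing in $y$, so $\nu_t$ is nonincreasing. Apply Lemma 2 with $k=K'$ and $z=1$ to $[\nu_t+(K'-B)\delta_0]/K'$, and discard the zero parts. ∎

## C. Ternary twins of depth five and six

To finish Theorem 2, we must realize $\nu=\nu_t$ with at most three parts when $K=4$ and $t\in\{3/4,3/5\}$. Put

$$p=3-B,\qquad r(x)=\nu(x)-\nu(1-x).$$

We state a sufficient condition and then verify it. The density $\nu$ is continuous on $[0,1]$ and vanishes at both ends, by Eqs. (S.3) and (S.4) below.

**Lemma 3.** *Suppose that for some $a\in(0,1/4)$:*

1. *$\nu$ is concave on $[0,1/2]$ and nonincreasing on $[1/2,1]$;*
2. *$r$ is nonnegative on $[0,a]$ and nonincreasing on $[a,1/2]$;*
3. *$I_1\le p\le I_2$, where*

$$I_1=\int_{1-2a}^1\nu+\int_{2a}^{1/2}\big(\nu-r(2a)\big)_+,\qquad I_2=\int_{1/2}^1\nu-\int_0^ar.$$

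*Then $\nu$ is the intensity of a random partition with at most three parts.*

**Proof:** We remove pairs, then triples containing the small parts, and apply Lemma 2 to what remains.

*Pairs.* Define $\sigma_0,\sigma_1$ on $[0,1/2]$ by

$$\sigma_0(x)=\nu(1-x),\qquad \sigma_1(x)=\begin{cases}\nu(1-x),&x\le2a,\\(\nu(x)-r(2a))_+,&x>2a,\end{cases}$$

and extend them symmetrically about $1/2$. Then $\nu-\sigma_0$ equals $r$ below $1/2$ and vanishes above. The function $\nu-\sigma_1$ equals

$$r(x),\qquad\min\{\nu(x),r(2a)\},\qquad\min\{\nu(x),r(2a)-r(1-x)\},\qquad0$$

on the four intervals separated by $2a$, $1/2$ and $1-2a$. By conditions 1 and 2, both differences are nonnegative and are nonincreasing on $[a,1]$. Both equal $r$ on $[0,a]$ and vanish on $[1-2a,1]$.

By condition 3, some convex combination $\sigma$ of $\sigma_0$ and $\sigma_1$ has $\int_0^{1/2}\sigma=p$. It is the intensity of pairs $(x,1-x)$ of total weight $p$. The remainder $\tau=\nu-\sigma$ has the properties just listed. Its mass is $3(1-p)$ and its first moment is $1-p$, so its mean is $1/3$. Condition 3 also gives

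$$T:=\int_{1/2}^1\tau=\int_{1/2}^1\nu-p\ \ge\int_0^a\tau.$$

*Small parts.* If $T=0$ there is nothing to remove. Otherwise, for $0<u<a$, set

$$g_u(x)=\tau\big(\max\{x,\,1-u-x,\,1/2\}\big).$$

This function is symmetric under $x\mapsto1-u-x$ and is supported in $[a,1-2a]$. It is nondecreasing below $1/2$ and equals $\tau$ above. Its integral $G_u$ is at least $2T$.

Form triples $(u,x,1-u-x)$ with weight $\tau(u)g_u(x)G_u^{-1}\,du\,dx$. Their first entries use all of $\tau$ on $(0,a)$. Their other entries have intensity

$$Q(x)=2\int_0^a\tau(u)g_u(x)G_u^{-1}\,du.$$

The function $Q$ is nondecreasing below $1/2$. From $1/2$ onward it equals $c\tau$, with $c\le T^{-1}\int_0^a\tau\le1$.

*Remainder.* It follows that $\tau-Q$ is nonincreasing and nonnegative on $[a,1-2a]$. If it is nonzero, its mean is still $1/3$, since we removed only triples with sum 1. Shift it by $a$ and apply Lemma 2 with $k=3$ and $z=1-3a$.

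We now have a measure on partitions with intensity $\nu$. Its total mass is $\int x\nu=1$. ∎

### Shape of the density

For $K=4$, the right side of Eq. (S.2) is $24^t(\omega+1)^{-3t}[1-(\omega+1)^{-2}]^{-t}$. Expanding and inverting term by term gives, with $y=-\log x$,

$$\nu(x)=\frac{24^t}{\Gamma(3t)}\,x\,y^{3t-1}S(y),\qquad S(y)=\sum_{j\ge0}c_jy^{2j}, \tag{S.3}$$

$$c_0=1,\qquad\frac{c_{j+1}}{c_j}=\frac{t+j}{(j+1)(3t+2j)(3t+2j+1)}.$$

Since $(2j+1)(2j+2)c_{j+1}/c_j\in[1/6,1]$, we have $\cosh(y/\sqrt6)\le S(y)\le\cosh y$.

Alternatively, since $t<1$, we may collapse the inversion contour onto the negative real axis:

$$\nu(x)=\frac{24^t}{\pi}\int_0^\infty x^\xi\,\frac{\sin\big(\pi t\min\{\lceil\xi\rceil,3\}\big)}{|\xi(\xi-1)(\xi-2)|^t}\,d\xi. \tag{S.4}$$

Differentiate twice in $x\in(0,1)$. The coefficient of $x^{\xi-2}$ is negative for $\xi<2$. For $\xi>2$ it has the sign of $\sin3\pi t$. Hence **$\nu$ is concave when $t=3/5$**. When $t=3/4$, every contribution to $\nu''$ increases with $x$, so **$\nu'$ is convex**.

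These facts reduce Lemma 3 to a few point values. Eight terms of Eq. (S.3) and its derivative give the following, each within $0.001$. At these points $y<3$, and each later term is less than $1/20$ of its predecessor.

| $t=3/4$: $x$ | 1/16 | 1/8 | 1/4 | 1/2 | 3/4 | 7/8 | 15/16 |
|---|---|---|---|---|---|---|---|
| $\nu$ | 4.423 | 4.557 | 4.364 | 3.178 | 1.525 | 0.677 | 0.292 |
| $\nu'$ | 4.535 | 0.405 | −3.032 | −6.000 | −6.922 | −6.492 | −5.725 |

| $t=3/5$: $x$ | 1/20 | 1/10 | 1/4 | 1/2 | 3/4 | 9/10 |
|---|---|---|---|---|---|---|
| $\nu$ | 2.245 | 2.530 | 2.931 | 2.853 | 2.021 | 1.076 |
| $\nu'$ | 7.357 | 4.508 | 1.303 | −1.807 | −4.982 | −7.915 |

### Depth five

Take $t=3/4$ and $a=1/16$, so that $p=0.1715\ldots$

The convex function $\nu'$ satisfies $\nu'(3/4)<\nu'(1/2)<0=\nu'(1)$. It therefore decreases on $(0,1/2]$ and is nonpositive on $[1/2,1]$. This is condition 1.

The function $r'(x)=\nu'(x)+\nu'(1-x)$ is convex and symmetric about $1/2$, so $r$ is concave on $[0,1/2]$. Together with $r(0)=r(1/2)=0$ and $r'(1/16)<0$, this gives condition 2.

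Since $\nu'(7/8)>\nu'(3/4)$, the density is convex on $[7/8,1]$. The tangent at $1/4$ gives $\nu(x)-r(1/8)\le0.87-3(x-1/8)$ on $[1/8,1/2]$. Thus

$$I_1\le\frac{0.678}{16}+\frac{0.87^2}{6}<0.17.$$

By monotonicity on $[1/2,1]$ and on $[0,1/16]$,

$$I_2\ge\frac{\nu(3/4)}4+\frac{\nu(7/8)}8-\frac{\nu(1/16)}{16}>0.18.$$

This is condition 3.

### Depth six

Take $t=3/5$ and $a=1/20$, so that $p=0.7026\ldots$ Concavity and $\nu'(1/2)<0$ give condition 1.

On an interval $[x_1,x_2]$, concavity gives $r'\le\nu'(x_1)+\nu'(1-x_2)$. By the table, this bound is negative on each of $[1/20,1/10]$, $[1/10,1/4]$ and $[1/4,1/2]$.

For $0<x\le1/20$, put $\tilde y=-\log(1-x)\le x/(1-x)$. Then $y/\tilde y\ge2.8/x$, and the bounds on $S$ give

$$\frac{\nu(x)}{\nu(1-x)}\ge\frac12x^{0.6}\Big(\frac{2.8}{x}\Big)^{0.8}>1.$$

This proves condition 2.

The tangent at $9/10$ gives $\int_{0.9}^1\nu<0.069$. On $[0.1,0.5]$, the tangent at $1/4$ lies above $r(0.1)\ge1.452$ and has average below 3. Hence

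$$I_1<0.069+0.4\,(3-1.452)<0.69.$$

The chords through $1/2$, $3/4$, $9/10$ and $1$ give $\int_{1/2}^1\nu>0.89$. Also $\int_0^ar\le a\nu(a)<0.12$. Thus $I_2>0.77$, and condition 3 holds. This completes the proof of Theorem 2. ∎

## D. Lower bound on the mean number of children

Write $\ell=\log(1/t)$ and $L=\log K$.

**Lemma 4.** *There are absolute constants $c,t_0>0$ such that, if $t\le t_0$ and $\nu_t$ is the intensity of a random partition, then $B\ge c\,t^{-1/2}/\ell$.*

This gives the upper bound on depth in Theorem 3. Indeed, if $1/t\ge L/\log L$ and $K\to\infty$, then

$$tL=\log B\ge(\tfrac12-o(1))\ell\ge(\tfrac12-o(1))\log L.$$

**Proof:** There is no part of size 1, so $B\ge2$ and $t\ge1/\log_2K\ge1/(K-1)$. The variable $Y$ in Eq. (S.1) is the sum of the jumps of a Poisson process with intensity

$$\Lambda(u)=\frac{t\,(1-e^{-(K-1)u})}{u(e^u-1)}\le\frac t{u^2}. \tag{S.5}$$

For $t\le u\le1$ we also have $\Lambda(u)\ge t/(eu^2)$.

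Split $Y=Y_<+Y_>$ at jump size $t$. The two sums are independent, and for $s\ge0$,

$$\operatorname{Var}Y_<\le t^2,\qquad\mathbb Ee^{s(\mathbb EY_<-Y_<)}\le e^{s^2t^2/2},\qquad\mathbb EY_>\le t(\ell+1).$$

Set $y_0=\mathbb EY_<-t\ell$, $x_0=e^{-y_0}$ and $w=1-X/x_0$. Taking $s=\ell/t$ shows that $\mathbb P(Y_<<y_0)$, $\mathbb P(w<0)$ and $\mathbb Ew_-$ are all at most $e^{-\ell^2/2}$. Also $\mathbb Ew_+\le\mathbb E(Y-y_0)_+\le2t\ell+2t$. For small $t$, therefore,

$$B\,\mathbb E|w|\le\Delta:=3Bt\ell.$$

If $\Delta>1/4$ the lemma holds, so assume $\Delta\le1/4$.

Let the partition have $m$ parts, and put $w_i=1-x_i/x_0$. Then $\sum_iw_i=m-1/x_0$, so $\mathbb E|m-1/x_0|\le\Delta$. In particular, $1/x_0\le B+1/4$, and the integer $n_0$ nearest to $1/x_0$ is within $\Delta$ of it.

We count the parts with $w_i>\Delta$ in three cases.

- If $m=n_0$ and all $w_i\ge0$, there are none, since $\sum_iw_i\le\Delta$.
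- Partitions with $m=n_0$ and some $w_i<0$ contribute at most $n_0Be^{-\ell^2/2}\le B\Delta$ in expectation.
- If $m\ne n_0$, then $|m-1/x_0|\ge1/2$, so $m\le3B|m-1/x_0|$. These partitions contribute at most $3B\Delta$.

The expected count is $B\,\mathbb P(w>\Delta)$. Hence $\mathbb P(w>\Delta)\le4\Delta$.

On the other hand, $w>\Delta$ whenever $Y_<\ge y_0$ and some jump lies in $[2\Delta,1]$. These two events are independent. The first has probability at least $1/2$, and the mean number of such jumps is at least $t/(4e\Delta)$, which is less than 1. Thus $\mathbb P(w>\Delta)\ge t/(16e\Delta)$.

Combining the bounds gives $\Delta^2\ge t/(64e)$, as required. ∎

## E. Asymptotically deepest twins

Fix $\gamma\in(1/2,1)$. For every large $K$ we find an integer

$$q=(1/\gamma+o(1))\,L/\log L$$

such that $\nu_{1/q}$ is the intensity of a random partition with at most $6q$ parts. Lemma 1 then gives a twin with $D'-1=q(D-1)$ for every $D$. Letting $\gamma\downarrow1/2$ proves the rest of Theorem 3.

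Almost all the partitions will have $n_0$ or $n_0+1$ parts, for a suitable integer $n_0$. We divide the parts between these two types by truncating a tail of order $1/v$. The same kind of tail allows Cauchy variables to be coupled with different constant sums [9].

### Choice of the depth

Put $A=L^\gamma$. The numbers $L/\log n$, for integers $n\in[A,2A]$, become equidistributed modulo 1. To see this, fix an integer $j\ne0$. The second derivative of $jL/\log x$ on this interval has magnitude of order $\lambda=L/(A^2\log^2A)$. Van der Corput's second derivative bound [10] gives

$$\sum_{A\le n\le2A}e^{2\pi ijL/\log n}=O(A\lambda^{1/2}+\lambda^{-1/2})=o(A),$$

and Weyl's criterion applies.

We can therefore choose integers $n_0\in[A,2A]$ and $q$ with $L/\log n_0=q+1/(2\gamma)+o(1)$. Put $t=1/q$. Then $\log n_0=(\gamma+o(1))\ell$, and

$$B=e^{L/q}=n_0\big[1+(\tfrac12+o(1))t\ell\big]=t^{-\gamma+o(1)}. \tag{S.6}$$

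### Factorization of the part size

Write $\Lambda(u)=e^{-u}\kappa(u)/u$, where $\kappa(u)=t\sum_{j=0}^{K-2}e^{-ju}$. With $\epsilon=t^{20}$, split $\kappa$ into

$$\kappa_1=\min\{1,\kappa-\epsilon\},\qquad\kappa_2=(\kappa-\epsilon-1)_+,\qquad\kappa_3=\epsilon.$$

Accordingly $Y=Y_1+Y_2+Y_3$ with independent terms, and $Y_3$ is a gamma variable of shape $\epsilon$. Then

$$X=b(1-W),\qquad W=1-e^{-Y_1},\qquad b=e^{-Y_2-Y_3}.$$

Since $\kappa(u)\le t(1+1/u)$, the function $\kappa_2$ vanishes for $u\ge2t$.

*The density of $W$ is nonincreasing.* We use an argument from the theory of self-decomposable laws [11]. Let $H(dy)=e^y\,\mathbb P(Y_1\in dy)$. It has no atom at 0, because $Y_1$ has infinitely many jumps. Differentiating the Laplace transform of $Y_1$ gives $yH(dy)=(H*\kappa_1)(y)\,dy$. So $H$ has a density $h$. Since $\kappa_1$ is Lipschitz, nonincreasing and at most 1,

$$yh'=(\kappa_1(0)-1)h+h*\kappa_1'\le0.$$

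The density of $W$ at $w$ is $h(-\log(1-w))$, which proves the claim.

By Khinchine's representation of nonincreasing densities, $W=UV$ in law. Here $U$ is uniform on $(0,1)$ and $V\in(0,1]$ is independent of $U$. We claim that, uniformly for $t\le v\le1$,

$$\mathbb P(V>v)=O(t/v),\qquad\mathbb E[V/2;\,V\le v]=t\log(v/t)+O(t). \tag{S.7}$$

Let $Z$ be the sum of the jumps of $Y_1$ of size at most $v$. We have $e^{-u}\kappa_1(u)=t/u+O(t)$ on $[2t,1]$, and $\kappa_1\le1$. Together with Eq. (S.5), this gives

$$\mathbb EZ=t\log(v/t)+O(t),\qquad\mathbb EZ^2=O(tv),\qquad\mathbb P(Y_1\ne Z)\le t/v.$$

Hence $\mathbb P(W>v)=O(t/v)$. Since $0\le Z-\min\{1-e^{-Z},v\}\le Z^2/v$, we also have $\mathbb E\min\{W,v\}=\mathbb EZ+O(t)$. Eq. (S.7) now follows from $\mathbb P(V>2v)\le2\mathbb P(W>v)$ and

$$\mathbb E\min\{W,v\}=\mathbb E[V/2;\,V\le v]+O\big(v\,\mathbb P(V>v)\big).$$

*The factor $b$ is concentrated.* The jumps of $Y_2$ are at most $2t$, so Eq. (S.5) gives, for real $s$,

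$$\mathbb Ee^{s(Y_2-\mathbb EY_2)/t}\le\exp\big(s^2e^{2|s|}\big). \tag{S.8}$$

Taking $s=\pm\frac14\log\ell$ shows that $|Y_2-\mathbb EY_2|>t\ell/\sqrt{\log\ell}$ has probability smaller than every power of $t$. Also $\mathbb P(Y_3>t)\le t^{19}$. Call $b$ *typical* if

$$|\log b+\mathbb EY_2|\le2t\ell/\sqrt{\log\ell}.$$

It is atypical with probability at most $t^{18}$.

By Eq. (S.8) with $s=-t$ and Jensen's inequality, $\mathbb Eb=e^{-\mathbb EY_2}(1+O(t^2))$. Moreover, $1/B=\mathbb Eb\,(1-\mathbb EW)$ and $\mathbb EW=t\ell+O(t)$. Thus $\mathbb EY_2=\log B-t\ell+O(t)$. With Eq. (S.6) we obtain, uniformly over typical $b$,

$$\eta:=n_0-1/b=(\tfrac12+o(1))\,n_0t\ell=t^{1-\gamma+o(1)}. \tag{S.9}$$

### Filling a gap

Let $P_b$ and $P_V$ be the laws of $b$ and $V$. Call the measure $B\,P_b\otimes P_V$ the *stock*. Stock at $(b,v)$ supplies parts distributed as $b(1-Uv)$, so the whole stock supplies exactly $\nu_t$. We must arrange these parts into partitions.

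Lemma 2, applied to $UV$, gives the following rule.

> **Filling rule.** Let $k\ge2$ and $z>0$. Let $\pi$ be a probability law for $V$ on $(0,1]$, with $V\le k-z/b$ and $\mathbb E_\pi V/2=1-z/(kb)$. Then the stock $k\,\delta_b\otimes\pi$ can be arranged into a random list of $k$ parts with sum $z$.

Put $\theta=\sqrt t/4$. Whenever $b/z\le\theta$, the rule can be applied with

$$k\le2z/b,\qquad\pi\le P_V/t. \tag{S.10}$$

Indeed, take $k=\lceil(1+\theta)z/b\rceil$. Then $k-z/b\ge1$, and the required mean of $V$ lies in $[\sqrt t/4,\sqrt t]$. By Eq. (S.7), $\mathbb EV<\sqrt t/4$ and $\mathbb P(V>\sqrt t)\ge\mathbb E[V;V>\sqrt t]\ge t$. A mixture of $P_V$ and $P_V(\,\cdot\,|V>\sqrt t)$ therefore works.

### Placing the exceptional parts

First consider parts $x>1/2$, which come from stock with $b>1/2$. Complete each to a partition by filling the gap $z=1-x$. Draw the $b$ used for filling from $P_b$ conditioned on $[zt/e,zt]$, so that $k\le2e/t$.

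This interval has probability at least $t^{23}z^2$. To see this, note that $Y_2\le\ell-1$ with probability at least $1/2$. On that event, it suffices that $Y_3$ fall in a certain unit interval inside $[1,\log(e/(zt))]$. Its density there is at least $\epsilon e^{-2u}\ge\epsilon(zt/e)^2$.

By Eq. (S.10), the measure consumed is at most the stock multiplied by

$$6t^{-25}\,\mathbb E[(1-X)^{-2};X>1/2]\le24t^{-25}\sqrt{\mathbb EY^{-4}\;\mathbb P(Y<1)}.$$

With $J=5q\le K-1$, Eq. (S.1) shows that $JY$ dominates a gamma variable of shape 5. Hence $\mathbb EY^{-4}\le J^4$. Since $\mathbb EY_2\to\infty$, the probability $\mathbb P(Y<1)$ is smaller than every power of $t$. The multiplier thus tends to zero, and enough stock is available.

The stock used for this filling has $b\le t/2$. It is therefore atypical, and disjoint from the stock that supplied the large parts.

The remaining parts from atypical stock have size at most $1/2$ and total intensity at most $Bt^{18}$. Complete each of them by filling its gap $z\ge1/2$, now drawing $b$ from $P_b$ conditioned to be typical. Here $b/z=O(1/B)\le\theta$, because $\gamma>1/2$, and $k\le3B$. By Eq. (S.10), the measure consumed is at most $6Bt^{17}\le t^{15}$ times the typical stock.

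### Placing the typical parts

All atypical stock has now been placed. For each typical $b$, let $\pi_b$ be the normalized law of $V$ in the remaining stock. Its density with respect to $P_V$ is $1+O(t^{15})$, so it still satisfies Eq. (S.7).

For $z=1$, the filling rule with $k=n_0$ or $k=n_0+1$ requires the mean of $V/2$ to be, respectively,

$$a_0=\frac\eta{n_0}=(\tfrac12+o(1))t\ell,\qquad a_1=\frac{1+\eta}{n_0+1}=\frac{1+o(1)}B.$$

Define $p_b$ by $(1-p_b)a_0+p_ba_1=\mathbb E_{\pi_b}V/2$. The right side is $(1+o(1))t\ell$, so

$$p_b=(\tfrac12+o(1))Bt\ell=t^{1-\gamma+o(1)}.$$

Fix $0<\delta<\gamma-1/2$, and put $v_-=t^{1/2+\delta}$ and $v_+=t^{1/2-\delta}$. By Eqs. (S.7) and (S.9), $\pi_b(V>v_-)\le p_b$ and $v_+\le\eta$. Both measures

$$(1-p_b)\,\pi_b(\,\cdot\,|V\le v_\pm)$$

are therefore dominated by $\pi_b$ and supported in $(0,\eta]$. Their normalized means of $V/2$ are $(\frac12\pm\delta+o(1))t\ell$, which lie on opposite sides of $a_0$.

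Some convex combination $\pi_b^0$ of these measures has normalized mean exactly $a_0$. By the definition of $p_b$, the nonnegative remainder $\pi_b-\pi_b^0$ has normalized mean exactly $a_1$. Its support lies in $(0,1]\subset(0,1+\eta]$. The filling rule arranges the first measure into partitions with $n_0$ parts, and the second into partitions with $n_0+1$ parts.

Integrating over $b$ exhausts the stock. The resulting measure on partitions has intensity $\nu_t$, and hence total mass $\int x\nu_t=1$. Every partition has at most $\max\{2e/t,3B\}+1\le6q$ parts. This completes the proof of Theorem 3. ∎
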